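# Which Sufficiency, Which Necessity? A Uniqueness Theorem and an Impossibility Theorem for Actual Causation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers turned the idea that a cause is a *Necessary Element of a Sufficient Set* (NESS) into twelve definitions of actual causation, and chose among them largely by means of examples. I show that, for finite acyclic causal models, two structural principles make the choice. **Consistency** says that, given the actual values, what $X$ causes does not depend on the equations of its non-descendants. **Mediation** says that if $X$ causes $Y$ and can influence it only through $V$, then $X$ causes $V$ and $V$ causes $Y$. I allow either of Beckers' two interpretations of necessity, and any notion of sufficiency that depends only on the setting left by an intervention, lies between direct and weak sufficiency, and recognizes chains of directly sufficient steps. Exactly one of the resulting definitions satisfies both principles: strong sufficiency with minimal necessity. Beckers rejected this definition because it counts switches as causes. A second theorem forces the same verdict without assuming the NESS form. Suppose a definition satisfies **Consistency**, ignores names and childless variables, counts as a cause at least one of any two events on which an effect jointly depends, and loses no causes when a separate necessary condition of the effect is left implicit. Then it counts the simplest switches and short circuits as causes.

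## 1 Introduction

The NESS intuition leaves two questions open: what is it for a set of events to be sufficient, and what is it for one of them to be necessary? Beckers (2021a) gives six answers to the first question and two to the second. Of the twelve resulting definitions he recommends **Def 2**, which combines *strong* sufficiency with *contrastive* necessity.

His aim is to make the debate less dependent on examples, of which there are far too many to survey (Glymour et al., 2010). Two obstacles remain. His list of notions of sufficiency is not exhaustive, as he notes, so a better definition might lie outside it. And the final selection from the list is again made by examples. This paper addresses both.

I replace the list with a general class. A standard of sufficiency may be any criterion between direct and weak sufficiency that looks only at the setting produced by the intervention. It need not be simple, uniform across models, or computable. I then impose two principles. The first generalizes the demand for consistency that Beckers directs against the definitions of Halpern and Pearl (HP). The second says that a cause which must act through an intermediate event is a cause of that event, and that this event is in turn a cause of the effect.

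The first main result (Theorem 5.1) is that these principles answer both questions. Provided that chains of directly sufficient steps count as sufficient, sufficiency must be strong sufficiency, necessity must be minimal rather than contrastive, and the definition must be Beckers' **Def 8**. So he identified the right notion of sufficiency for this class. But **Def 2** violates the second principle, and no other such notion repairs it while preserving the first.

**Def 8** says that flipping a switch between two reconverging tracks causes the train's arrival. One might hope to avoid this by leaving the NESS approach. The second main result (Theorem 6.1) derives the same verdict for definitions of any form, from Consistency, two further principles, and invariance under trivial changes of the model. On binary models, each of the three HP definitions and **Def 2** satisfies exactly two of the three principles, under the readings specified in Proposition 6.4. Their failures are thus instances of one obstruction.

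There is earlier work on choosing a definition on general grounds. Beckers and Vennekens (2018) construct one from principles, and Beckers (2025) from the role of causal claims in learning a model. Gallow (2021) develops a theory that is invariant under the removal of inessential variables, and Halpern (2016b) studies the effect of adding variables. Hall (2000) accepts switches as causes in the course of defending transitivity, which I do not assume. Beckers (2026) documents how unsettled the treatment of switches remains. I know of no earlier uniqueness theorem over an open-ended class of notions of sufficiency. My proofs build on two existing ideas: the gun-loader of Hopkins and Pearl (2003), and Sartorio's (2006) observation that an outcome can depend jointly on two switch-like acts, neither of which seems to be a cause.

Section 2 fixes the framework and Section 3 introduces the class of definitions. Section 4 states the two principles, and Section 5 the uniqueness theorem. Section 6 contains the impossibility theorem. All proofs are in the Appendix. References to numbered items in Beckers (2021a) follow the arXiv version.

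## 2 Structural Equations Modeling

**Definition 2.1.** A *causal model* has finitely many variables, each with a finite range of at least two values. Some variables are *roots*. Every other variable $V$ has an *equation* $F_V$, which gives its value as a function of the remaining variables. The *parents* of $V$ are the variables on which this function depends, and the parent relation is acyclic. A *context* is any assignment of values to the roots. A *setting* is a model together with a context.

This is Beckers' convention that exogenous variables occur only in equations $V=U$, with a separate exogenous variable for each root. A shared exogenous variable can be represented by an extra root. An equation may be constant, and a variable with a constant equation is not a root. Paths are directed, and no variable is its own descendant. Variables in examples are binary unless stated otherwise.

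A setting has a unique solution. I write $v^*$ for the *actual value* of $V$ in that solution. An intervention $\vec A\gets\vec a$ sets the variables $\vec A$ to $\vec a$ and leaves the other equations and root values alone. $Y$ *depends counterfactually* on $X$ if some intervention on $X$ alone changes the value of $Y$.

I use two operations on a setting $s$.

- **Substitution.** The setting $s|\vec a$ results from deleting the variables $\vec A$ and substituting $\vec a$ for them in the remaining equations. It is what the intervention $\vec A\gets\vec a$ leaves of $s$. I write $s|\vec A$ for $s|\vec a^*$.
- **Cutting loose.** To cut a variable loose is to make it a root and give it its actual value in the context. The setting $s^X$ results from cutting loose all non-descendants of $X$, including $X$.

Both $s|\vec A$ and $s^X$ agree with $s$ on the actual values of their variables.

A *definition of causation* assigns to each setting $s$ a relation $\leadsto_s$ between distinct variables. Read $X\leadsto_s Y$ as "$X=x^*$ causes $Y=y^*$ in $s$". Definitions that assign the same relations are identified.

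## 3 Defining Causation from an Arbitrary Notion of Sufficiency

### 3.1 Three grades of sufficiency

The following notions are from Beckers (2021a, Section 4), who notes that versions of the first two also occur in Weslake (2015).

**Definition 3.1.** Let $Y\notin\vec A$. An assignment $\vec A=\vec a$ is

- *directly sufficient* for $Y=y$ if $Y$ is not a root and $F_Y$ returns $y$ on every assignment extending $\vec a$;
- *strongly sufficient* for $Y=y$ *along* a set $\vec N$, which contains $Y$ and is disjoint from $\vec A$, if there are values $\vec n$, including $y$, such that for each member of $\vec N$ in topological order, $\vec a$ and the values of the earlier members are directly sufficient for its value;
- *weakly sufficient* for $Y=y$ if the intervention $\vec A\gets\vec a$ yields $Y=y$ in every context.

The set $\vec N$ is a *network*. "Strongly sufficient" means strongly sufficient along some network. An event is directly, strongly, or weakly *settled* if the empty assignment is sufficient for it in that sense.

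Each grade implies the next. When I say that a set of variables is sufficient for a variable, I mean their actual values on both sides. If $\vec a$ is actual, then so are the values $\vec n$.

### 3.2 The general notion

For all three grades, $\vec a$ is sufficient for $Y=y$ in $s$ iff $Y=y$ is settled in $s|\vec a$. There is a good reason for this. Whether $\vec a$ suffices is a matter of what happens given $\vec a$. What would happen under other values of $\vec A$ bears on its necessity instead. I retain this feature and the two outer bounds.

**Definition 3.2.** A *standard* is a class $\Sigma$ of pairs $(t,Y=y)$, where $t$ is a setting, such that

1. if $Y=y$ is directly settled in $t$, then the pair belongs to $\Sigma$;
2. if the pair belongs to $\Sigma$, then $Y=y$ is weakly settled in $t$.

An assignment $\vec a$ is *$\Sigma$-sufficient* for $Y=y$ in $s$ if $(s|\vec a,Y=y)\in\Sigma$. A *notion of sufficiency* is any nonempty family of standards. It is *chained* if every strongly settled pair belongs to at least one of its standards.

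To be chained is just to recognize as sufficient whatever suffices through a sequence of directly sufficient steps. I use families so that a notion can have a parameter, such as a network.

Direct sufficiency and weak sufficiency each consist of a single standard. Strong sufficiency has a standard for every set $\vec N$, consisting of the pairs that are directly settled or strongly settled along a subset of $\vec N$. The last two notions are chained. So are notions that supplement strong sufficiency with reasoning by cases on up to $k$ roots, or with the propagation of sets of possible values. So is any notion obtained by adding arbitrary weakly settled pairs to its standards.

### 3.3 NESS definitions

**Definition 3.3.** Fix a notion of sufficiency, and choose either minimal or contrastive necessity. A set $\vec X$ not containing $Y$ *satisfies AC2* for $Y$ in $s$ if there are a standard $\Sigma$ in the family and a *witness* $\vec W$, disjoint from $\vec X\cup\{Y\}$, for which AC2(b) and the chosen version of AC2(a) hold:

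- **AC2(b).** $(\vec x^*,\vec w^*)$ is $\Sigma$-sufficient for $Y=y^*$.
- **AC2(a), minimal.** $\vec w^*$ is not $\Sigma$-sufficient for $Y=y^*$.
- **AC2(a), contrastive.** For some $\vec x'$, $(\vec x',\vec w^*)$ is not $\Sigma$-sufficient for $Y=y^*$.

Here and below, a *contrast* $\vec x'$ differs from $\vec x^*$ in every coordinate. On the *narrow reading*, $X\leadsto Y$ iff $\{X\}$ satisfies AC2. On the *wide reading*, $X\leadsto Y$ iff $X$ belongs to an inclusion-minimal set that satisfies AC2. A *NESS definition* is a definition obtained in this way, on either reading. It is *chained* if it is obtained from a chained notion.

The wide reading follows Halpern's (2016a) suggestion to call parts of causes causes. The empty set never satisfies AC2, so narrow causes are also wide causes.

By the equivalences in Beckers' Theorem 5.3, ten of his twelve definitions are NESS definitions in this sense:

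| Sufficiency | Contrastive necessity | Minimal necessity |
|---|---|---|
| direct | **Def 3**, **Def 6** | **Def 9**, **Def 12** |
| strong | **Def 2**, **Def 5** | **Def 8**, **Def 11** |
| weak | **Def 4** | **Def 10** |

Of the other two, **Def 7** is unsatisfiable and **Def 1** is **Modified HP**.

Under minimal necessity the two readings coincide (Lemma A.1). Thus **Def 8** says that $X\leadsto Y$ iff there are $\vec W$ and $\vec N$ such that $\vec W\cup\{X\}$ is strongly sufficient for $Y$ along $\vec N$, while $\vec W$ is not strongly sufficient for $Y$ along any subset of $\vec N$.

### 3.4 HP definitions

The HP definitions (Halpern and Pearl, 2001, 2005; Halpern, 2015) use other versions of AC2. All three ask for a contrast $\vec x'$ and an assignment $\vec w$ to a set $\vec W$ disjoint from $\vec X\cup\{Y\}$, such that the intervention $\vec X\gets\vec x',\vec W\gets\vec w$ changes $Y$. They differ in what else they ask.

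- **Original HP:** for every set $\vec Z$ disjoint from $\vec X\cup\vec W$, the intervention $\vec X\gets\vec x^*,\vec W\gets\vec w,\vec Z\gets\vec z^*$ yields $Y=y^*$.
- **Updated HP:** the same holds also when $\vec W\gets\vec w$ is restricted to any subset of $\vec W$.
- **Modified HP:** $\vec w=\vec w^*$.

Each has a narrow and a wide reading.

## 4 Two Principles

Beckers' closing argument for **Def 2** concerns six settings that share the equation $Y=(X\land D)\lor A$. He objects that **Updated HP** and **Modified HP** change their verdict on $X$ when only the mechanism relating $A$ and $D$ is changed and all values stay the same. He does not state a general principle. I propose the following one.

**Principle 1 (Consistency).** If $s'$ results from $s$ by cutting loose some non-descendants of $X$, possibly including $X$, then $X\leadsto_sY$ iff $X\leadsto_{s'}Y$.

The circumstances in which $X$ acts may matter to what it causes, but the way those circumstances came about does not. Allowing $X$ itself to be cut loose covers a second objection that Beckers raises against **Modified HP**, taken from Rosenberg and Glymour (2018): a gang member's shot does not cease to be a cause of death because it was ordered by a leader who also fired.

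**Principle 2 (Mediation).** Suppose that $X$ is an ancestor of $Y$ and that a third variable $V$ lies on every path from $X$ to $Y$. If $X\leadsto_sY$, then $X\leadsto_sV$ and $V\leadsto_sY$.

This is a weak structural form of the thesis that causes are connected to their effects by intermediate causes (Lewis, 1973; Hall, 2004). It runs in the opposite direction to transitivity. It applies only when a single variable carries all of the influence, so it takes no stand on overdetermination.

We use this principle when we reason about preemption. Suppose that two throws can affect a bottle only by determining which rock, if any, strikes it first. Billy's throw did not cause Suzy's rock to strike first. We conclude that it did not cause the shattering.

**Example 4.1 (Boulder).** A boulder falls ($T=1$), a hiker sees it and ducks ($D=T$), and she survives ($Y=D\lor\lnot T$). This is the simplest short circuit (Hitchcock, 2001, who credits Hall). Since $T=0$ is directly sufficient for survival, the fall is not a cause of survival under any HP definition or any contrastive NESS definition, on either reading.

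**Example 4.2 (Two Pushers).** Add two people who push the boulder, each hard enough to dislodge it:
$$T=X\lor A,\qquad D=T,\qquad Y=D\lor\lnot T,\qquad X=A=1.$$
As before, **Def 2** denies that the fall causes survival. But $X=1$ is strongly sufficient for survival along $\{T,D,Y\}$, while $X=0$ is not strongly sufficient for anything. So **Def 2** says that pushing the boulder causes the hiker to survive, although the push does nothing except make the boulder fall. It violates **Mediation**.

It is tempting to blame strong sufficiency here. The hiker survives in every context, so perhaps a slightly more generous standard should count $X=0$ as sufficient. The next section shows that no such repair satisfies both principles.

## 5 The Uniqueness of Def 8

**Theorem 5.1.**

1. Suppose a NESS definition uses minimal necessity and satisfies **Consistency** and **Mediation**. Then its standards contain only strongly settled pairs, and all of its causes are causes according to **Def 8**.
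2. No chained NESS definition with contrastive necessity satisfies both principles, on either reading.
3. Exactly one chained NESS definition satisfies both principles, namely **Def 8**.

All three statements remain true if the definitions and principles are restricted to models with binary variables.

For a chained notion, parts 1 and 2 determine sufficiency as well as causation: an assignment is sufficient by some standard iff it is strongly sufficient.

The proof has two ingredients. The first removes the networks from **Def 8**.

**Proposition 5.2.** $X\leadsto Y$ according to **Def 8** iff there are a path $X=V_0,V_1,\dots,V_k=Y$ and a set $\vec W$ disjoint from it such that, for every $i\geq1$, the set $\vec W\cup\{V_{i-1}\}$ is directly sufficient for $V_i$ and $\vec W$ is not.

For $k=1$ this is *direct NESS causation*, whose transitive closure is Beckers' (2021b, Definitions 5 and 6) formalization of the account of Wright (1988, 2011). **Def 8** differs from that account in one respect: all links of the chain must share a witness.

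**Corollary 5.3.** **Def 8** satisfies **Consistency** and **Mediation**. Its transitive closure is Wright's NESS causation, as formalized by Beckers.

The second ingredient generalizes the example of Hopkins and Pearl (2003), in which someone loads a gun that is never fired. The loader makes a difference only in circumstances that did not arise, and is not a cause. Such loaders can be used to defeat any claim of sufficiency that goes beyond strong sufficiency.

**Lemma 5.4.** Suppose $Y=y^*$ is not strongly settled in $t$. Then there is a setting $t^+$, with a set $\vec L$ of additional binary roots, such that

1. $t^+|\vec L=t$;
2. $Y=y^*$ is not weakly settled in $t^+$;
3. no member of $\vec L$ causes $Y$ in $t^+$, under any NESS definition that satisfies **Consistency** and **Mediation**.

A standard that accepts $Y=y^*$ in $t$ must regard the loaders as sufficient in $t^+$. It cannot regard the empty set as sufficient there. Under minimal necessity some loader is then a cause, which the two principles forbid.

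The hypotheses of part 3 of the theorem are needed in the following sense.

**Proposition 5.5.** Each of these definitions differs from **Def 8**.

1. Narrow **Def 2** is chained and satisfies **Consistency**.
2. The definition with minimal necessity whose only standard is the class of all strongly settled pairs is chained and satisfies **Mediation**.
3. **Def 12** satisfies both principles, but direct sufficiency is not chained.
4. Narrow **Modified HP** satisfies both principles. It would be a chained NESS definition if standards had to guarantee $Y=y$ only in the actual context.

## 6 Switches and the HP Definitions

**Def 8** counts the fall in Example 4.1 as a cause of survival. It gives the same verdict in Beckers' model of the railway switch (his Example 7.2). There the flip $X=1$ selects a track $V=X$, the variable $V$ has a third value $2$ for a breakdown, and the train arrives iff $V\neq2$. I call this setting *Switch*.

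Such verdicts led Beckers to reject **Def 8**. They also follow from principles that do not mention sufficiency.

**Principle 3 (Joint Dependence).** If some intervention on $\{X_1,X_2\}$ changes the value of a variable $Y$ outside that set, then $X_1\leadsto Y$ or $X_2\leadsto Y$.

For $X_1=X_2$ this is the familiar principle that counterfactual dependence suffices for causation. In general it says that if a harm would have been avoided had two people both acted otherwise, they cannot both deny having caused it. Excluding that pair of denials is a main purpose of the NESS test in law.

**Principle 4 (Background).** Suppose $B$ is a root whose only child is $Y$, and $Y$ depends counterfactually on $B$. If $X\neq B$ and $X\leadsto_sY$, then $X\leadsto_{s|B}Y$.

If a spark causes a fire in a model that mentions the presence of oxygen as a separate necessary condition, then it also does so in the model that takes the oxygen for granted. This is a very restricted relative of Gallow's (2021) invariance under the removal of exogenous variables. Every NESS definition satisfies it (Proposition 6.4).

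Finally, call a definition *neutral* if its verdict on $X$ and $Y$ is unaffected by renaming variables, and by deleting a third variable that has no children. The HP definitions and Beckers' twelve are neutral.

**Theorem 6.1.** Consider any neutral definition that satisfies **Consistency**, **Joint Dependence**, and **Background**. Let $X,V,Y$ be distinct variables in a setting $s$ such that

1. $Y$ is the only child of $V$;
2. $V$ depends counterfactually on $X$, and $Y$ depends counterfactually on $V$;
3. $X$ is not an ancestor of $Y$ in $s|V$.

Then $X\leadsto_sY$. If $s$ is binary, neutrality and the principles are needed only for binary models.

Both Switch and Boulder meet these conditions, the latter with $X=T$ and $V=D$. Following Beckers, call a definition *strongly counterfactual* if $X=x^*$ causes $Y=y^*$ only when $Y=y^*$ depends counterfactually on $X=x^*$ under some intervention. In Boulder there is no such intervention.

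**Corollary 6.2.** Every neutral definition that satisfies **Consistency**, **Joint Dependence**, and **Background** counts the flip in Switch as a cause of the arrival, and the fall in Boulder as a cause of survival. No such definition is strongly counterfactual. The last two claims hold already for definitions on binary models.

The proof doubles the process that starts at $X$. For Boulder, the doubled setting has a natural interpretation.

**Example 6.3 (Two Infections).** A patient has two infections, $T_1=T_2=1$. Each is fatal if untreated, and each prompts its own drug: $D_j=T_j$. She also has an undiagnosed fatal condition that either drug happens to cure. Her survival is given by
$$Y=(D_1\lor\lnot T_1)\land(D_2\lor\lnot T_2)\land(D_1\lor D_2).$$
Had she had neither infection, she would have died. By **Joint Dependence** one of them, say $T_1$, causes her survival. By **Consistency** it still does so when $D_2$ is cut loose. But $D_2$ is then a separate necessary condition of survival, so by **Background** we may take it for granted. What remains is $D_1=T_1$ and $Y=D_1\lor\lnot T_1$, which is Boulder.

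The same proof applies if each variable carries a label, such as a default value or a time, provided the operations preserve labels. The two copies simply inherit the labels of the original.

No principle can be dropped from the corollary, as the existing definitions show.

**Proposition 6.4.** Every NESS definition satisfies **Background**, and **Def 8** satisfies all four principles. On binary models the following table is correct.

| Definition | Consistency | Joint Dependence | Background | Fall causes survival in Boulder |
|---|---|---|---|---|
| narrow **Original HP** | yes | yes | no | no |
| wide **Updated HP**, **Modified HP**, **Def 2** | no | yes | yes | no |
| narrow **Modified HP**, **Def 2** | yes | no | yes | no |
| **Def 8** | yes | yes | yes | yes |

This explains the inconsistency to which Beckers objects. **Updated HP** was introduced to deny that the loader is a cause when someone else fires the fatal shot, a verdict that **Background** requires of any definition whose causes are ancestors. It secured that principle on binary models, and kept **Joint Dependence** and the verdict on Boulder. It therefore had to lose **Consistency**.

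The table also shows that **Consistency** in its general form does not favor **Def 2** over **Modified HP**. Both satisfy it on the narrow reading, and both violate it on the wide reading.

## 7 Conclusion

Among chained NESS definitions, **Consistency** and **Mediation** leave exactly one possibility. It uses strong sufficiency and minimal necessity, and it agrees with Wright's account up to transitive closure. Its verdicts on Switch and Boulder are shared by every neutral definition that satisfies **Consistency**, **Joint Dependence**, and **Background**.

These results do not show that switches are causes. They show what must be given up in order to deny it. Within the chained NESS definitions, one must let a cause's efficacy depend on how its circumstances arose, or let it act through an event without a corresponding chain of causes. For neutral definitions in general, one must give up one of the three principles in the table. Someone who accepts all four principles has a definition that satisfies them, and it is already on Beckers' list.

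## A Appendix

### Defining Causation from an Arbitrary Notion of Sufficiency

The first lemma extends Beckers' Proposition 5.4 to arbitrary standards.

**Lemma A.1.** Consider a NESS definition with minimal necessity.

1. Every set that satisfies AC2 has a member that satisfies AC2 alone. Hence the two readings coincide.
2. If $X\leadsto_{s|\vec W}Y$, then $X\leadsto_sY$.
3. If $\{X\}$ satisfies AC2 in $s$ with witness $\vec W$, then $X\leadsto_{s|\vec W}Y$.

**Proof.** For (1), add the members of the set to the witness one at a time. At some step a set that is not $\Sigma$-sufficient becomes $\Sigma$-sufficient. The member added at that step satisfies AC2.

The other claims follow from $(s|\vec W)|\vec A=s|(\vec W\cup\vec A)$. For (2), add $\vec W$ to the witness. For (3), use the empty witness. ∎

**Lemma A.2.** Suppose all parents of $V$ are roots, and $X\leadsto V$ under some NESS definition. Then there is a set $\vec W$ such that $\vec W\cup\{X\}$ is directly sufficient for $V$ and $\vec W$ is not.

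**Proof.** The parents of $V$ vary independently with the context. So weak and direct sufficiency for a value of $V$ coincide, and every standard agrees with both.

On either reading, $X$ belongs to a minimal set $\vec X$ that satisfies AC2, say with witness $\vec W_0$. Then $\vec W_0\cup\vec X$ is directly sufficient for $V$. Either version of AC2(a) implies that $\vec W_0$ is not.

Adding the members of $\vec X$ one at a time, we find $Z\in\vec X$ and $\vec W$ such that $\vec W\cup\{Z\}$ is directly sufficient for $V$ and $\vec W$ is not. Then $(z',\vec w^*)$ fails to be directly sufficient for some $z'$, necessarily different from $z^*$. So $\{Z\}$ satisfies AC2 under both versions of necessity. Minimality gives $\vec X=\{Z\}$, and hence $Z=X$. ∎

### The Uniqueness of Def 8

**Proof of Proposition 5.2.** Suppose the path and $\vec W$ exist, and put $\vec N=\{V_1,\dots,V_k\}$. Then $\vec W\cup\{X\}$ is strongly sufficient for $Y$ along $\vec N$. If $\vec W$ were strongly sufficient along a subset of $\vec N$, it would be directly sufficient for the first member of that subset, contrary to assumption. So $X\leadsto Y$.

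Conversely, suppose $X\leadsto Y$ with witness $\vec W_0$ and network $\vec N$. Fix a topological order. I show by induction on $|\vec N|$ that there is a suitable path inside $\{X\}\cup\vec N$, with a set $\vec W$ satisfying $\vec W_0\subseteq\vec W\subseteq\vec W_0\cup\vec N$.

Choose $\vec W_1$ maximal subject to two conditions:

- $\vec W_0\subseteq\vec W_1\subseteq\vec W_0\cup(\vec N\setminus\{Y\})$;
- $\vec W_1$ is not strongly sufficient for $Y$ along any subset of $\vec N\setminus\vec W_1$.

Such a set exists because $\vec W_0$ meets both. Let $V_1$ be the first member of $\vec N\setminus\vec W_1$. All earlier members of $\vec N$ lie in $\vec W_1$, so $\vec W_1\cup\{X\}$ is directly sufficient for $V_1$.

If $V_1=Y$, the second condition implies that $\vec W_1$ is not directly sufficient for $Y$. So $X$ is a parent of $Y$, and the path $X,Y$ with the set $\vec W_1$ will do.

Otherwise, maximality implies that $\vec W_1\cup\{V_1\}$ is strongly sufficient for $Y$ along some $\vec N_1\subseteq\vec N\setminus(\vec W_1\cup\{V_1\})$. The set $\vec W_1$ is not directly sufficient for $V_1$, for then it would be strongly sufficient for $Y$ along $\vec N_1\cup\{V_1\}$. In particular, $X$ is a parent of $V_1$.

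Moreover, $V_1\leadsto Y$ with witness $\vec W_1$ and the smaller network $\vec N_1$. By induction there is a suitable path from $V_1$ to $Y$ inside $\{V_1\}\cup\vec N_1$, with $\vec W_1\subseteq\vec W\subseteq\vec W_1\cup\vec N_1$. All members of $\vec N_1$ come after $V_1$, so none is a parent of $V_1$. Thus $\vec W$ is still not directly sufficient for $V_1$, while $\vec W\cup\{X\}$ is. Since $X\notin\vec W$, we may prefix $X$ to the path. ∎

**Proof of Corollary 5.3.** The condition in Proposition 5.2 involves only actual values and the equations of $V_1,\dots,V_k$, which are descendants of $X$. Cutting loose non-descendants of $X$ changes neither the actual values, nor the descendants of $X$, nor their equations. This gives **Consistency**.

A third variable that lies on every path from $X$ to $Y$ is some $V_i$ with $0<i<k$. Both subpaths at $V_i$ meet the condition with the same $\vec W$. This gives **Mediation**.

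Finally, direct NESS causation is the case $k=1$, and each link of any suitable path is an instance of it. So the two relations have the same transitive closure. ∎

**Proof of Lemma 5.4.** Let $\vec S$ be the set of variables whose actual values are strongly settled in $t$. It contains neither $Y$ nor any root. Since networks can be united and extended,

> (∗) a non-root $V$ belongs to $\vec S$ iff its parents in $\vec S$ are directly sufficient for it.

Choose an assignment $q$ to all variables with $q_V=v^*$ for $V\in\vec S$ and $q_V\neq v^*$ for $V\notin\vec S$. Let $\vec J$ consist of the non-roots $V$, among $Y$ and its ancestors, for which $F_V(q)\neq q_V$. By (∗), $\vec J$ is disjoint from $\vec S$.

For each $V\in\vec J$, add a binary root $L_V$ with actual value $1$, and replace $F_V$ by
$$F_V^+=\begin{cases}q_V&\text{if }L_V=0\text{ and every old parent }P\text{ of }V\text{ has value }q_P,\\ F_V&\text{otherwise.}\end{cases}$$
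Call the result $t^+$, and let $\vec L$ be the set of new roots. The parents of $V\in\vec J$ are now its old parents and $L_V$, so the model is acyclic. Claim (1) is immediate.

For (2), consider the context that gives every new root the value $0$ and every old root its value in $q$. By induction along a topological order, $Y$ and all its old ancestors take their values in $q$. In particular $Y=q_Y\neq y^*$.

For (3), suppose $L_V\leadsto Y$ in $t^+$. The only child of $L_V$ is $V$, which is $Y$ or an ancestor of $Y$. Hence $L_V\leadsto V$, by **Mediation** if $V\neq Y$. The old parents of $V$ are not descendants of $L_V$. By **Consistency**, $L_V\leadsto V$ still holds after they are cut loose. Lemma A.2 now gives a set $\vec W$ such that, under $F_V^+$, the set $\vec W\cup\{L_V\}$ is directly sufficient for $V$ and $\vec W$ is not.

Since $L_V$ has actual value $1$, the set $\vec W$ is directly sufficient for $V$ under $F_V$. As $V\notin\vec S$, it follows from (∗) that $\vec W$ contains an old parent $P\notin\vec S$ of $V$. But $p^*\neq q_P$, so $F_V^+$ agrees with $F_V$ on every assignment extending $\vec w^*$. Thus $\vec W$ is directly sufficient for $V$ under $F_V^+$, a contradiction. ∎

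**Proof of Theorem 5.1.** I use the following observation twice.

> (†) Nothing is strongly settled in a setting of the form $s^X$.

Indeed, every non-root of $s^X$ is a descendant of $X$. It therefore has a parent, so its equation is not constant. No variable can then be the first member of a network for the empty assignment.

*Part 1.* Suppose some standard contains $(t,Y=y)$, although $Y=y$ is not strongly settled in $t$. It is weakly settled, so $y=y^*$. Take $t^+$ and $\vec L$ from Lemma 5.4. By claims (1) and (2) of that lemma, $\vec L$ satisfies AC2 in $t^+$ with the empty witness. By Lemma A.1(1), some member of $\vec L$ causes $Y$. This contradicts claim (3). So the standards contain only strongly settled pairs.

I now show, by induction on the number of variables, that every cause is a **Def 8** cause. Let $X\leadsto_sY$ and put $r=s^X$. By **Consistency**, $\{X\}$ satisfies AC2 in $r$, with some witness $\vec W$.

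- If $\vec W$ is nonempty, then $X\leadsto_{r|\vec W}Y$ by Lemma A.1(3). By induction this holds for **Def 8**. By Lemma A.1(2), $X$ is a **Def 8** cause of $Y$ in $r$.
- If $\vec W$ is empty, then $(r|X,Y=y^*)$ belongs to a standard. So $X$ is strongly sufficient for $Y$ in $r$. By (†), the empty set is not. Again $X$ is a **Def 8** cause of $Y$ in $r$.

**Def 8** satisfies **Consistency**, so in both cases the verdict carries over to $s$.

*Part 2.* Suppose a chained definition with contrastive necessity satisfies both principles. Let $p$ be the setting of Example 4.2. Any contrast for a set containing $T$ includes $T=0$, and so is directly sufficient for $Y=1$. No such set satisfies AC2, so $T$ does not cause $Y$. By **Mediation**, $X$ does not cause $Y$. On either reading, then, $\{X\}$ fails AC2.

However, $X=1$ is strongly sufficient for $Y=1$, and so it is $\Sigma$-sufficient for some standard $\Sigma$ in the family. Hence $X=0$ must be $\Sigma$-sufficient too. That is, $(t,Y=1)\in\Sigma$, where $t$ is the setting with root $A=1$ and equations
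$$T=A,\qquad D=T,\qquad Y=D\lor\lnot T.$$

Nothing is strongly settled in $t$. In the construction of Lemma 5.4, $q$ is identically $0$ and $\vec J=\{Y\}$. So $t^+$ has one new root $L$, and
$$Y=D\lor(\lnot T\land L).$$
Here $L=1$ is $\Sigma$-sufficient for $Y=1$, because $t^+|L=t$. But $L=0$ is not even weakly sufficient, as the context with $A=0$ shows. Hence $L\leadsto Y$ in $t^+$, contradicting Lemma 5.4(3).

*Part 3.* **Def 8** is chained and satisfies both principles by Corollary 5.3. Consider any chained NESS definition that satisfies them. By part 2 it uses minimal necessity. By part 1 it remains only to show that it recognizes every **Def 8** cause.

Let $X$ be a **Def 8** cause of $Y$ in $s$, and take $V_0,\dots,V_k$ and $\vec W$ from Proposition 5.2. In $s|\vec W$, the equation of each $V_i$ with $i\geq1$ is nonconstant, but becomes constant when $V_{i-1}$ is given its actual value. So $V_{i-1}$ is still a parent of $V_i$. Thus $V_1,\dots,V_k$ are descendants of $X$ in $s|\vec W$, and they keep their equations in $r=(s|\vec W)^X$.

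It follows that $X$ is strongly sufficient for $Y$ in $r$, and therefore $\Sigma$-sufficient for some standard $\Sigma$. By (†) and part 1, the empty set is not $\Sigma$-sufficient. So $X\leadsto_rY$. **Consistency** gives $X\leadsto_{s|\vec W}Y$, and Lemma A.1(2) gives $X\leadsto_sY$.

Every variable introduced in these arguments is binary, which proves the final claim. ∎

**Proof of Proposition 5.5.** The definitions in (1), (3), and (4) differ from **Def 8** on Boulder.

(1) Suppose $\{X\}$ satisfies AC2 for **Def 2** with witness $\vec W$, network $\vec N$, and contrast $x'$. Let $\vec N_0$ consist of the non-descendants of $X$ in $\vec N$. Their values follow along $\vec N_0$ from $\vec W$ alone, so $Y\notin\vec N_0$.

Move $\vec N_0$ from the network to the witness. AC2(b) is preserved. So is AC2(a), since if $(x',\vec w^*,\vec n_0^*)$ were strongly sufficient along $\vec S\subseteq\vec N\setminus\vec N_0$, then $(x',\vec w^*)$ would be so along $\vec S\cup\vec N_0$. We may therefore restrict attention to networks of descendants of $X$. Only their equations and the actual values are consulted, which gives **Consistency**.

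(2) The notion is clearly chained. Say that a set *covers* a variable if it contains it or is strongly sufficient for it. Whether a variable outside the set is covered is determined by which of its parents are covered. So if $\vec A\cup\{X\}$ covers $Y$ and $\vec A$ does not, tracing back through parents yields a path from $X$ to $Y$, all of whose variables are covered by $\vec A\cup\{X\}$ and not by $\vec A$.

Suppose $X\leadsto Y$ with witness $\vec W$, and a third variable $V$ lies on every path from $X$ to $Y$. Taking $\vec A=\vec W$ shows that $V\notin\vec W$ and $X\leadsto V$. Taking $\vec A=\vec W\cup\{V\}$ shows that this set covers $Y$, since it covers a variable on every path. Hence $V\leadsto Y$.

To see that the definition differs from **Def 8**, take $Y=(X\land D)\lor A$ and $A=D$, with $X=D=1$. **Def 8** counts $X$ as a cause, with witness $\{D\}$. The present definition does not, since every sufficient set contains $A$ or $D$, and each of these suffices alone.

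(3) **Def 12** consults only the equation of $Y$ and the actual values, and its causes are parents of $Y$. So it satisfies **Consistency**, and it satisfies **Mediation** vacuously.

(4) Narrow **Modified HP** results from contrastive necessity and the class of all pairs $(t,Y=y^*)$. Under $X\gets x',\vec W\gets\vec w^*$, the non-descendants of $X$ other than $X$ keep their actual values whether or not they are cut loose. This gives **Consistency**.

If that intervention changes $Y$, it changes every variable on some path from $X$ to $Y$. A third variable $V$ on all such paths therefore lies outside $\vec W$ and takes a value $v'\neq v^*$. So $X\leadsto V$. Adding $V\gets v'$ to the intervention changes no values, and afterwards $X$ has no influence on $Y$. So $V\gets v',\vec W\gets\vec w^*$ changes $Y$, and $V\leadsto Y$. ∎

### Switches and the HP Definitions

**Proof of Theorem 6.1.** By neutrality we may delete, in reverse topological order, all variables other than $Y$ and its ancestors. By **Consistency** we may then cut loose all non-descendants of $X$. Neither step affects conditions 1–3.

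Let $\vec P$ consist of $X$ and its descendants other than $Y$. Let $\vec R$ consist of the variables outside $\vec P\cup\{Y\}$, all of which are now roots. Write the equation of $Y$ as $F_Y(\vec r,\vec p)$.

When $V=v^*$, this function does not depend on any other member $U$ of $\vec P$. For suppose it did. Either $U=X$ or there is a path from $X$ to $U$. Such a path avoids $V$, since the only child of $V$ is $Y$, and $Y$ has no children. Its equations do not involve $V$, so it survives in $s|V$. Then $X$ would be an ancestor of $Y$ in $s|V$, contrary to condition 3.

Define a setting $d$ with the roots $\vec R$, two copies $\vec P_1,\vec P_2$ of $\vec P$, and the variable $Y$. The copies have the equations of the original and share $\vec R$. The roots $X_1,X_2$ have value $x^*$, and $\vec R$ keeps its values. Choose $y'\neq y^*$ and put
$$Y=\begin{cases}F_Y(\vec r,\vec p_1)&\text{if }V_2=v^*,\\ F_Y(\vec r,\vec p_2)&\text{if }V_1=v^*,\\ y'&\text{otherwise.}\end{cases}$$
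By the previous paragraph, the first two clauses agree when both apply. Both copies have the actual values of $\vec P$, and $Y=y^*$.

Choose $x'$ such that $X\gets x'$ changes $V$ in $s$. Setting both $X_1$ and $X_2$ to $x'$ in $d$ changes both $V_1$ and $V_2$, and so yields $Y=y'$. By **Joint Dependence**, $X_1$ or $X_2$ causes $Y$. The construction is symmetric, so assume $X_1\leadsto_dY$.

No member of $\vec P_2$ is a descendant of $X_1$. Cut them all loose, and call the result $d'$. By **Consistency**, $X_1\leadsto_{d'}Y$.

In $d'$, the variable $V_2$ is a root with no child other than $Y$. Since $V_1=v^*$, an intervention on $V_2$ has the same effect on $Y$ as the corresponding intervention on $V$ has in $s$. So $Y$ depends counterfactually on $V_2$. By **Background**, $X_1$ causes $Y$ in $d'|V_2$.

In that setting the equation of $Y$ is $F_Y(\vec r,\vec p_1)$, and the remaining members of $\vec P_2$ have no children. Deleting them and renaming $\vec P_1$ gives $s$. By neutrality, $X\leadsto_sY$. The construction introduces no new ranges, which proves the claim about binary models. ∎

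**Proof of Proposition 6.4.** The negative entries in the last column were explained in Example 4.1. The positive entry follows from Proposition 5.2 with the path $T,D,Y$ and $\vec W=\emptyset$. By Corollary 6.2, it now suffices to verify the positive claims about the principles.

*Background.* Let $B$ be as in the principle. It is enough to prove two facts:

- (i) $\{B\}$ satisfies AC2 in $s$;
- (ii) a set $\vec X$ not containing $B$ satisfies AC2 in $s$ iff it does so in $s|B$.

Fact (ii) settles the narrow reading. By (i), a minimal set containing $X\neq B$ does not contain $B$. By (ii), it is then minimal in $s|B$ too. This settles the wide reading.

For a NESS definition, (i) holds with all variables other than $B$ and $Y$ as witness. With $b^*$ this witness is directly sufficient. Without $b^*$, or with a suitable $b'$, it is not weakly sufficient. For (ii), any witness for $\vec X$ in $s$ contains $B$. Otherwise, changing only the value of $B$ in the context would refute AC2(b). Removing $B$ from the witness, or adding it, gives the two directions.

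For **Modified HP** and **Updated HP**, (i) holds with $\vec W=\emptyset$. For (ii), it suffices that $B$ keeps its actual value in all interventions used to establish AC2. For **Modified HP** this is immediate. For **Updated HP** on binary models, if $\vec w$ gave $B$ its other value, then restricting $\vec W\gets\vec w$ to $\{B\}$ would yield $Y\neq y^*$, which is forbidden.

*Joint Dependence.* Suppose an intervention on some variables other than $Y$ changes $Y$. Write it as $\vec X\gets\vec x',\vec W\gets\vec w^*$, separating the non-actual values from the actual ones. Then $\vec X$ satisfies AC2 for all three HP definitions.

Now add to $\vec W$ all roots outside $\vec X$, and let $\vec N$ consist of the remaining variables. Then $(\vec x^*,\vec w^*)$ is strongly sufficient for $Y=y^*$ along $\vec N$. The assignment $(\vec x',\vec w^*)$ is not so along any subset of $\vec N$, since it yields $Y\neq y^*$. Hence neither is $\vec w^*$. So $\vec X$ satisfies AC2 for **Def 2** and **Def 8** as well.

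In each case $\vec X$ has a nonempty minimal subset satisfying AC2. This proves the principle for the wide readings and for **Def 8**.

For narrow **Original HP**, I use the argument by which Halpern (2016a) relates it to **Modified HP**. Take a minimal subset $\vec X_0$ of $\vec X$ that satisfies AC2 for **Modified HP**, and pick $X\in\vec X_0$. Extend the witness by the other members of $\vec X_0$, at their contrast values. The contrast for $X$ then changes $Y$. If $X\gets x^*$ failed to yield $y^*$ with some further variables held at their actual values, then $\vec X_0\setminus\{X\}$ would satisfy AC2 for **Modified HP**, contrary to minimality. So $\{X\}$ satisfies AC2 for **Original HP**.

*Consistency and Mediation.* Corollary 5.3 covers **Def 8**, and Proposition 5.5 covers narrow **Def 2** and narrow **Modified HP**.

Finally, suppose $\{X\}$ satisfies AC2 for **Original HP** with $\vec W\gets\vec w$. Then $Y$ is a descendant of $X$. Extend this intervention to all non-descendants of $X$ other than $X$, giving each the value it takes under $\vec W\gets\vec w$. These values are unaffected by interventions on $X$ or its descendants, and every remaining choice of $\vec Z$ consists of descendants. So AC2 still holds. It now involves only actual values and the equations of descendants of $X$, which gives **Consistency**. ∎
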